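# Distributionally robust control against stationary disturbances: hardness and an approximation scheme from a pool of samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite-horizon output-feedback control of a linear system whose disturbance is known only through $N$ sample trajectories of length $T+1$. The adversary may choose any stationary process whose window law lies in a Wasserstein ball around the samples. The existing synthesis method relaxes this problem by dropping stationarity. We show that the unrelaxed problem is PSPACE-hard. We then approximate it, assuming that the squared radius is positive and at least twice the smallest one that admits a stationary process. For each fixed $\delta>0$ and every nonnegative loss with memory $O(T)$, a convex program with polynomially many variables gives the worst-case expectation within a factor $1+\delta$. For quadratic costs, unrestricted support and no safety constraints, this yields a polynomial-time approximation scheme over affine controllers with impulse responses of length $O(T)$. For a fixed plant and cost, and a bounded ratio of sample energy to squared radius, the guarantee holds against all stabilizing time-invariant affine controllers. Conditional value-at-risk constraints can be added almost losslessly at a size exponential in the response length, or at polynomial size with an explicit back-off. Finally, we give an example in which every affine design based on the first two sample moments loses a factor of order $T$.

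## I. Introduction

A controller is expected to run indefinitely, but the disturbance records used to design it are short and few. Wasserstein distributionally robust optimization compensates for their small number by guarding against all distributions close to the empirical one [2], [3]. To compensate for their short length, one needs an assumption that links the recorded window to the rest of time. Stationarity is the natural choice.

Exact results in distributionally robust (DR) linear-quadratic control rest on other descriptions of the uncertainty. These include uncorrelated noise with a Gaussian or elliptical nominal law [4], a finite horizon with an elliptical nominal law [5], and a nominal model of the entire infinite trajectory [6]. Exact semidefinite programs (SDPs) are also known when finitely many autocorrelations are constrained [8], and when each single-time marginal is close to a Gaussian [7].

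Brouillon, Martin, Lygeros, Dörfler and Ferrari-Trecate [1] start instead from a pool of short trajectories of a stationary disturbance. Their method, DRInC, minimizes the worst-case cost of a finite impulse response (FIR) over a Wasserstein ball of window distributions. However, this ball also contains distributions that no stationary process can generate. Their adversary can spend its whole transport budget on the one position of the window where the controller is most sensitive. A stationary adversary has to pay at all $T+1$ positions. The certificates of [1] are therefore valid, but they leave open what performance the samples really allow, and whether it can be attained efficiently.

This paper addresses both questions for affine controllers. We first show that stationarity changes the complexity of the problem: even deciding whether the ambiguity set is empty is PSPACE-hard (Theorem 2). We then assume that the squared radius is at least twice its smallest feasible value. Under this assumption we construct convex programs that bound the worst-case expectation of any nonnegative finite-memory loss within a factor $1+10/k$, for any $k\ge2$ (Theorem 3). They lead to a synthesis method with stability and safety guarantees (Theorem 5).

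With unrestricted support and no safety constraints, the method is a polynomial-time approximation scheme for FIR responses of length $O(T)$. It also competes with responses of infinite length if the plant and cost are fixed and the sample energy is at most a constant times the squared radius (Theorems 6 and 7). Lastly, we give an example in which DRInC with unrestricted support incurs $\Omega(T)$ times the optimal worst-case cost, whichever radius it is given (Theorem 8).

## II. Problem Statement

### A. Plant, data and stationary ambiguity

Consider the controllable and observable system
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $y_t\in\mathbb R^p$. The disturbance $\xi_t=(w_t,v_t)$ takes values in a closed convex set $\Xi\subseteq\mathbb R^q$, where $q=n+p$.

Put $M=T+1$ and $[N]=\{1,\dots,N\}$. For any sequence $a$, write $a_{[t]}=(a_t,\dots,a_{t+T})$ for its window at time $t$. We are given samples $\zeta^i=(\zeta^i_0,\dots,\zeta^i_T)\in\Xi^M$, $i\in[N]$. Their empirical distribution is $\widehat{\mathbb P}$ and their energy is $\sigma^2=\frac1N\sum_i\|\zeta^i\|^2$.

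With $W$ the type-2 Wasserstein distance, the ambiguity set is
$$\mathcal S_\epsilon=\big\{\text{stationary }\Xi\text{-valued }(\xi_t)_{t\in\mathbb Z}:\ W^2(\operatorname{law}(\xi_{[0]}),\widehat{\mathbb P})\le\epsilon\big\}.$$
We assume neither ergodicity nor mixing. In general $\widehat{\mathbb P}$ is not itself the window law of a stationary process. Let $\epsilon_0$ be the least $\epsilon$ for which $\mathcal S_\epsilon$ is nonempty; it exists by Lemma 1.

**Assumption 1.** $\epsilon>0$ and $\epsilon\ge2\epsilon_0$.

For $\epsilon>0$, this holds whenever the true window law is within squared distance $\epsilon/2$ of $\widehat{\mathbb P}$.

### B. Policies, cost and safety

An affine policy has the form $u=\bar u+K(z)(y-C\bar x)$. Here $K$ is proper, real-rational and internally stabilizing, and the offset $\bar r=(\bar x,\bar u)$ satisfies $\bar x=A\bar x+B\bar u$. In steady state,
$$r_t:=(x_t,u_t)=\bar r+\sum_{j\ge0}\Phi_j\xi_{t-j}.$$
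We identify the policy with $\pi=(\Phi,\bar r)$. Let $\Pi_\infty$ be the set of these policies, and $\Pi_L$ the subset with $\Phi_j=0$ for $j>L$. The worst-case average cost and its optimal value are
$$J_\epsilon(\pi)=\sup_{\xi\in\mathcal S_\epsilon}\mathbb E[r_0^\top Dr_0],\qquad V_L=\inf_{\pi\in\Pi_L}J_\epsilon(\pi),$$
where $D\succ0$ and $L\le\infty$.

Safety is described by $g(r)=\max_{j\le n_g}(G_jr-g_j)$, where the $G_j$ are the rows of a matrix $G$. For $\gamma\in(0,1)$, define the worst-case conditional value-at-risk (CVaR)
$$S_\gamma(\pi)=\sup_{\xi\in\mathcal S_\epsilon}\ \inf_{\tau\in\mathbb R}\Big\{\tau+\tfrac1\gamma\mathbb E\,(g(r_0)-\tau)_+\Big\}.$$
A policy is safe if $S_\gamma(\pi)\le0$. For $\pi\in\Pi_L$, both cost and safety involve risks of the form
$$\mathcal R_\epsilon(\ell)=\sup_{\xi\in\mathcal S_\epsilon}\mathbb E\,\ell(\xi_0,\dots,\xi_L),\qquad \ell\ge0.$$

### C. Related formulations

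The linear FIR policies of [1] correspond to $L=T$ and $\bar r=0$. That paper allows general polytopic supports for the window, whereas we use the product $\Xi^M$. It also assumes only that all windows have the same law. For $L\le T$ this is equivalent to stationarity, because such a law extends to a stationary Markov chain of order $T$.

To see the effect of dropping stationarity, take all samples equal to zero, $\Xi=\mathbb R^q$ and $\ell=\|\xi_0\|^2$. The worst case over the full ball is $\epsilon$, while $\mathcal R_\epsilon(\ell)=\epsilon/M$.

Wasserstein balls restricted to i.i.d. laws are treated in [9] by a hierarchy of relaxations, and constrained optimization over invariant measures is studied abstractly in [10]. Our construction borrows the observation that a mean is well approximated by the average of a few sampled points [11]. This idea gives an approximation scheme for Wasserstein barycenters [12], which improves the factor two of [13] for that NP-hard problem [14]. Our setting adds two difficulties. Infinitely many overlapping windows must be made consistent, and the disturbance is chosen adversarially.

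## III. Background

### A. System-level parametrization

By [15], a stable proper rational $\Phi(z)=\sum_j\Phi_jz^{-j}$ is the response of an internally stabilizing controller if and only if
$$\mathsf P\Phi=\begin{bmatrix}I&0\end{bmatrix},\quad \Phi\mathsf Q=\begin{bmatrix}I\\0\end{bmatrix},\qquad \mathsf P=\begin{bmatrix}zI-A&-B\end{bmatrix},\quad \mathsf Q=\begin{bmatrix}zI-A\\-C\end{bmatrix}.\tag{1}$$
These equations force the first block row and column of $\Phi$ to be strictly proper, and the upper left block of $\Phi_1$ to be $I$. Controllability and observability ensure an FIR solution $\Phi^0$ [15], whose length we denote by $L_0$. We consider only lengths $L$ for which $\Pi_L$ is nonempty.

We also use Fan's minimax theorem [16]. Let $f(x,y)$ be convex in $x$ and concave in $y$ on convex sets. If one of the sets is compact and $f$ is continuous in the corresponding variable, then $\inf_x\sup_yf=\sup_y\inf_xf$.

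### B. Stationary couplings

A *label process* is a stationary process $(I_t)$ with $I_0$ uniform on $[N]$. It assigns the sample $\zeta^{I_t}$ to the window at time $t$. Each time is covered by $M$ windows, and the values they propose have mean and variance
$$\eta_t=\frac1M\sum_{j=0}^T\zeta_j^{I_{t-j}},\qquad \nu_t=\frac1M\sum_{j=0}^T\|\zeta_j^{I_{t-j}}-\eta_t\|^2.$$

**Lemma 1.**

(a) A stationary $\Xi$-valued process $\xi$ lies in $\mathcal S_\epsilon$ if and only if it is jointly stationary with some label process satisfying $\mathbb E\|\xi_{[0]}-\zeta^{I_0}\|^2\le\epsilon$. Every jointly stationary pair satisfies
$$\mathbb E\|\xi_{[0]}-\zeta^{I_0}\|^2=M\,\mathbb E\|\xi_0-\eta_0\|^2+M\,\mathbb E\nu_0.\tag{2}$$
In particular, $\epsilon_0=M\min_I\mathbb E\nu_0$.

(b) $\mathcal R_\epsilon(\ell)$ is nondecreasing and concave in $\epsilon\ge\epsilon_0$. Under Assumption 1, $\mathcal R_{\alpha\epsilon}(\ell)\le(2\alpha-1)\mathcal R_\epsilon(\ell)$ for all $\alpha\ge1$. The same holds for $J_\epsilon(\pi)$, $\pi\in\Pi_\infty$.

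(c) Under Assumption 1 with $\Xi=\mathbb R^q$,
$$J_\epsilon(\pi)\ge\frac{\epsilon\,\lambda_{\min}(D)}{2Mq}\|\Phi\|_2^2,\qquad \|\Phi\|_2^2=\sum_j\|\Phi_j\|_F^2\ge1.$$

*Proof.* (a) An optimal coupling defines a kernel from windows to labels. Apply it to every window, independently given $\xi$. The converse is immediate. By stationarity, the left side of (2) equals $\sum_j\mathbb E\|\xi_0-\zeta_j^{I_{-j}}\|^2$, and the variance decomposition gives (2). For fixed labels, the best choice is $\xi=\eta$, which is $\Xi$-valued. The minimum over labels is attained because their laws form a weakly compact set.

(b) Mixtures of stationary laws are stationary, and $W^2$ is convex. This gives concavity. For the inequality, mix a process in $\mathcal S_{\alpha\epsilon}$, with weight $1/(2\alpha-1)$, and a process in $\mathcal S_{\epsilon/2}$. The mixture lies in $\mathcal S_\epsilon$, and the loss is nonnegative.

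(c) Add independent centered white noise of covariance $\frac{\epsilon}{2Mq}I$ to a process in $\mathcal S_{\epsilon/2}$. ∎

## IV. Main Results

### A. Computational obstacles

By (2), the adversary must find an infinite sequence of samples that nearly agree on their overlaps. This is hard even for a scalar plant.

**Theorem 2.** Let $n=m=p=1$, $A=0$, $B=C=1$ and $\Xi=\mathbb R^2$.

(i) Deciding whether $\mathcal S_\epsilon$ is nonempty is PSPACE-hard.

(ii) Suppose that the input, consisting of the samples, $\epsilon$ and $D$, satisfies Assumption 1. Unless P = NP, no algorithm approximates $V_T$ within a factor $1+\delta$ in time polynomial in the input size and $1/\delta$. Unless P = PSPACE, none does so in time polynomial in the input size and $\log(1/\delta)$.

*Proof.* See Appendix A. ∎

We therefore aim for polynomial time at each fixed accuracy.

### B. A nearly tight convex relaxation

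Fix integers $L\ge1$ and $k\ge2$. Let $H$ be the least multiple of $kL$ with $H\ge M$, and put
$$\kappa=\frac k{k-1},\qquad\theta=\kappa-1,\qquad\omega=\frac MH,\qquad\chi=\kappa(2\kappa-1)\le1+\frac{10}k.$$
Divide $\{0,\dots,H-1\}$ into *cells* of length $kL$. The set $\mathcal T=\{0\le t<H: (t\bmod kL)\ge L\}$ consists of the times whose $L$ predecessors lie in the same cell. It has $H/\kappa$ elements. For $\xi\in\Xi^H$, define
$$\bar\ell(\xi)=\frac1{|\mathcal T|}\sum_{t\in\mathcal T}\ell(\xi_{t-L},\dots,\xi_t).$$

A *splice* is a segment of length $H$ of a concatenation of samples. The *dictionary* $\mathcal C$ is the set of averages of $k^2$ splices, with repetitions allowed. A splice is determined by an offset and at most $H/M+2$ samples, so
$$|\mathcal C|\le\big(MN^{3+kL/M}\big)^{k^2}.\tag{3}$$
For $c,c'\in\mathcal C$ and $0\le t<H$, let $e_{ti}=(c,c')_{[t]}-\zeta^i$, where $(c,c')$ denotes concatenation.

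The relaxation has variables $\lambda\ge0$, $s_i\in\mathbb R$, $\beta_c,\phi_c\in\mathbb R$ and $\psi_c\in(\mathbb R^q)^H$. Writing $\bar s=\frac1N\sum_is_i$, it reads
$$\mathcal U_k(\ell)=\inf\ \kappa\lambda\epsilon+\bar s\tag{4a}$$
subject to, for all $c,c'\in\mathcal C$ and $\xi\in\Xi^H$,
$$\bar\ell(\xi)\le\beta_c+\kappa\omega\lambda\|\xi-c\|^2,\tag{4b}$$
$$\beta_c+\phi_{c'}-\phi_c+\frac{\theta\omega}{\lambda}\|\psi_c\|^2\le\frac1H\sum_{t=0}^{H-1}\min_{i\in[N]}\Big\{s_i+\lambda\|e_{ti}\|^2+2\big\langle(\psi_c,\psi_{c'})_{[t]},e_{ti}\big\rangle\Big\}.\tag{4c}$$
As usual, $\lambda=0$ forces $\psi_c=0$.

Constraint (4b) has the form found in ordinary Wasserstein duality, with the dictionary in place of the samples. Stationarity is carried by (4c), which is second-order cone representable and does not involve the loss. It is a dissipation inequality on the dictionary, with storage function $\phi$.

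**Theorem 3.** Under Assumption 1, every Borel function $\ell:\Xi^{L+1}\to[0,\infty)$ satisfies
$$\mathcal R_\epsilon(\ell)\le\mathcal U_k(\ell)\le\kappa\,\mathcal R_{\kappa\epsilon}(\ell)\le\chi\,\mathcal R_\epsilon(\ell).$$

*Proof.* See Appendix B. ∎

The error is purely multiplicative. It does not depend on $T$, $N$, the dimension, the loss, or the size of the samples relative to the radius. The proof achieves this by joining dictionary elements along a Markov chain. Joining them independently would add a transport cost that scales with $\sigma^2$ rather than $\epsilon$.

The exponent in (3) is large. A much smaller program already achieves a universal constant. Let $\zeta^{ij}=(\zeta^i,\zeta^j)$, and let $\mathcal U_1(\ell)$ be the infimum of $6\lambda\epsilon+\bar s$ subject to $\lambda\ge0$ and, for all $i,j\in[N]$ and $\xi\in\Xi^{2M}$,
$$\frac1M\sum_{t=0}^T\ell(\xi_t,\dots,\xi_{t+L})\le\beta_{ij}+\lambda\|\xi-\zeta^{ij}\|^2,$$
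$$\beta_{ij}+\phi_j-\phi_i\le\frac1M\sum_{t=0}^T\min_{l\in[N]}\big\{s_l+2\lambda\|\zeta^{ij}_{[t]}-\zeta^l\|^2\big\}.$$

**Proposition 4.** If Assumption 1 holds and $L\le T$, then $\mathcal R_\epsilon(\ell)\le\mathcal U_1(\ell)\le22\,\mathcal R_\epsilon(\ell)$ for every Borel $\ell\ge0$.

*Proof.* See Appendix C. ∎

For the quadratic cost and $\Xi=\mathbb R^q$, this program consists of $N^2$ matrix inequalities and $O(N^3T)$ linear inequalities.

### C. Convex controller design

For $\pi\in\Pi_L$, the losses $r_0^\top Dr_0$ and $(g(r_0)-\tau)_+$ depend on $L+1$ consecutive disturbances and are convex in $(\pi,\tau)$. Take one copy of the variables and constraints of (4) for each loss. Denote the corresponding objectives (4a) by $U$ and $U'$. The design problem is
$$\inf\ U\quad\text{subject to}\quad\pi\in\Pi_L,\quad\text{both copies of (4b) and (4c)},\quad\tau+U'/\gamma\le0.\tag{5}$$
Without safety constraints, the second copy and the last inequality are omitted.

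**Theorem 5.** Under Assumption 1, problem (5) is convex and has the following properties.

(i) Every feasible point gives a stabilizing policy with $J_\epsilon(\pi)\le U$ and $S_\gamma(\pi)\le0$.

(ii) The optimal value is at most $\chi J_\epsilon(\pi)$ for every $\pi\in\Pi_L$ with $S_{\gamma/\chi}(\pi)<0$. Without safety constraints, it is at most $\chi V_L$.

(iii) If $\Xi=\mathbb R^q$, then (5) is an SDP. Without safety constraints, its size is polynomial in $|\mathcal C|$, $N$, $H$ and the plant dimensions. Safety constraints contribute a further factor $(n_g+1)^{kL}$.

(iv) This factor is avoided by imposing the second copy of (4b) only at $\xi=c$ and requiring $\tau+U'/\gamma+b(\Phi)\le0$, where
$$b(\Phi)=\sqrt{\frac{\kappa\epsilon}{\gamma M}}\ \|G\Phi\|_{\mathcal H_\infty}.$$
Then (i) still holds, and (ii) holds for policies with $S_{\gamma/\chi}(\pi)<-b(\Phi)$.

*Proof.* See Appendix D. ∎

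Thus, for $\Xi=\mathbb R^q$ and fixed $L$, $n_g$ and $k$, the almost lossless design has size polynomial in $N$ and $T$. Parts (i) and (ii) also cover bounded supports, for which we make no complexity claim.

### D. From finite to infinite impulse responses

The worst-case disturbance may be correlated over arbitrarily long times, so truncation bounds derived for white noise do not apply. The next result holds uniformly over the ambiguity set.

**Theorem 6.** Let Assumption 1 hold with $\Xi=\mathbb R^q$, and put $\rho=(1+\sigma/\sqrt\epsilon)^2$. There is a constant $C_0$, depending only on $(A,B,C,D)$, such that for all $L\ge1$,
$$V_{L+2L_0}\le\Big(\sqrt{1+8\rho T/L}+C_0\sqrt{\rho/L}\Big)^2V_\infty.$$

*Proof.* See Appendix E. ∎

Combining the preceding results gives the approximation scheme.

**Theorem 7.** Consider rational instances that satisfy Assumption 1, with $\Xi=\mathbb R^q$ and no safety constraints. Fix $\delta>0$.

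(i) If $L/M$ is bounded by a constant, a policy $\pi\in\Pi_L$ with $J_\epsilon(\pi)\le(1+\delta)V_L$ can be computed in polynomial time. The plant is part of the input.

(ii) If $(A,B,C,D)$ is fixed and $\sigma^2/\epsilon$ is bounded by a constant, an FIR policy with $J_\epsilon(\pi)\le(1+\delta)V_\infty$ can be computed in polynomial time.

*Proof.* See Appendix F. ∎

## V. An Analytical Example: What Moments Miss

The experiments in [1] suggest that the empirical distribution is more useful than its covariance. Yet, with unrestricted support and no safety constraints, the DRInC objective depends on the samples only through $\widehat\Sigma=\frac1N\sum_i\zeta^i\zeta^{i\top}$. Indeed, by [3, Theorem 11], the worst-case expectation of a quadratic form $Q\succeq0$ over the full ball is
$$\inf_{\lambda>\lambda_{\max}(Q)}\ \lambda\epsilon+\lambda\operatorname{tr}\big(Q(\lambda I-Q)^{-1}\widehat\Sigma\big).$$
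Once stationarity is enforced, the information beyond these moments can be worth an unbounded factor.

**Theorem 8.** Let $P\ge12$ be a multiple of $4$ and let $T=P+1$. Take $n=m=p=2$, $A=0$, $B=C=I$, $D=\operatorname{diag}(I,I/T)$, $\Xi=\mathbb R^4$ and $\epsilon=6$. There is a family of pools, each with $P^2$ samples, such that:

(i) all pools satisfy Assumption 1 and have the same first and second moments;

(ii) $V_T\le C_1/T$ for every pool, where $C_1$ is a universal constant;

(iii) every $\pi\in\Pi_\infty$ has $J_\epsilon(\pi)\ge1$ for some pool.

*Proof.* See Appendix G. ∎

A rule that sees only the first two moments returns the same controller for all these pools. It is therefore suboptimal by a factor $\Omega(T)$ on one of them. This applies to DRInC with unrestricted support at any fixed radius. By contrast, minimizing $\mathcal U_1$ over $\Pi_T$ loses at most a factor $22$ on each pool.

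## VI. Conclusion

We have treated sample-based DR control without relaxing the stationarity of the disturbance. The problem is PSPACE-hard. Under Assumption 1, with unrestricted support and no safety constraints, it nevertheless has a polynomial-time approximation scheme for responses of length $O(T)$. Ignoring stationarity can cost a factor of order $T$.

The results are theoretical. The exponent of the scheme is of order $\delta^{-3}$ for $L=T$, and we have not tested the smaller program numerically. We do not know whether CVaR constraints admit an almost lossless treatment of polynomial size when $L=T$, or whether the bound on $\sigma^2/\epsilon$ in Theorem 7(ii) is needed. We make no optimality claim against nonlinear controllers.

## Appendix

### A. Proof of Theorem 2

*The source problem.* Periodic satisfiability asks whether some sequence $(X^b)_{b\in\mathbb Z}$ in $\{\pm1\}^h$ satisfies a given CNF formula in $(X^{b-1},X^b)$ for every $b$. It is PSPACE-complete [17].

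We may take all clauses to be not-all-equal clauses on three literals. To do so, add a reference variable to every clause and split long clauses with fresh variables. One more clause forces the reference variable to agree in consecutive periods.

If the instance is unsatisfiable, any $\Lambda=2^h$ consecutive transitions include one that violates a clause. Otherwise a repeated assignment would give a periodic solution. Instances that involve only $X^b$ are already NP-hard [18], and for them we take $\Lambda=1$.

*The pool.* Let there be $m_0\ge1$ clauses, and set $P=h+3m_0$ and $M=2P$. Index the pairs of literals within a clause by $e\in\{h,\dots,P-1\}$. Write the difference of the two literals as
$$d_e=\sum_{j=0}^{h-1}\big(a_{ej}X_j^b+a'_{ej}X_j^{b-1}\big).$$
The three values $d_e^2$ of a clause sum to $8$ if it is satisfied, and to $0$ otherwise.

For $0\le j<h\le e<P$, put $f_j(e)=a_{ej}$ and $f_j(P+e)=a'_{ej}$. All other values of $f_0,\dots,f_{P-1}$ are zero. The samples are indexed by $(j,\pm)$ with $0\le j<P$. Their $v$-components vanish, and their $w$-components are
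$$(4M+4)\big((j+l)\bmod P\big)\pm f_j(j+l),\qquad l=0,\dots,M-1.$$
Let $Q=\sum_{e,j}(a_{ej}^2+a_{ej}'^2)\le2M$ and $\nu^\star=Q/M-8m_0/M^2$.

Give the window at time $t$ with label $(j,\pm)$ the *offset* $(t-j)\bmod P$. Call a time *good* if all windows covering it have the same offset. At a bad time, two proposed values differ by at least $4M$, so $\nu_t\ge(4M)^2/(2M)=8M$.

Along a run of good times the offset is constant. A *period* of the run is a stretch of $P$ of its times whose first time $t_0$ is congruent to the offset. Read $X^b_j$ from the sign of the label at $t_0+j$, and $X_j^{b-1}$ from the sign at $t_0-P+j$. At time $t_0+e$ the ramp terms agree and the remaining terms sum to $d_e$. At the first $h$ times of the period the remaining terms vanish. Hence
$$\sum_{t=t_0}^{t_0+P-1}\nu_t=\frac QM-\frac1{M^2}\sum_ed_e^2=\nu^\star+\frac8{M^2}\,\#\{\text{violated clauses}\}.$$

*Satisfiable instances.* Encode a periodic solution with a constant offset. Multiply all signs by one random sign, and apply a uniform random shift. This gives a label process with $\mathbb E\nu_0=\nu^\star/P$. Thus $\epsilon_0\le2\nu^\star$.

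*Unsatisfiable instances.* Put $\nu'=\nu^\star+8/(M^2\Lambda)\le2$. We claim that $\epsilon_0\ge2\nu'$, and we may assume $\nu'\ge0$.

A run of $l$ good times contains $c\ge l/P-2$ consecutive periods. At least $c/\Lambda-1$ of them violate a clause. The run therefore contributes at least $c\nu'-8/M^2\ge l\nu'/P-5$ to $\sum_t\nu_t$. Each bad time contributes at least $\nu'/P+5$.

In any interval, the number of runs exceeds the number of bad times by at most one. So every interval of length $l$ contributes at least $l\nu'/P-5$. Letting $l\to\infty$ gives $\mathbb E\nu_0\ge\nu'/P$, as claimed.

The two cases are separated by a gap of $16/(M^2\Lambda)$ in $\epsilon_0$. This proves (i).

*The control problem.* Take $\epsilon=2\sigma^2$ and $D=\operatorname{diag}(1,1/\delta)$ with $\delta\le1$. Assumption 1 holds because $\epsilon_0\le\sigma^2$.

For $\xi\in\mathcal S_\epsilon$ with labels as in Lemma 1, put $d=M\mathbb E\nu_0\ge\epsilon_0$. Applying (2) to the zero process and to $\xi$ gives
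$$M\mathbb E\|\eta_0\|^2=\sigma^2-d,\qquad M\mathbb E\|\xi_0-\eta_0\|^2\le2\sigma^2-d.$$
By the triangle inequality,
$$M\sup_{\mathcal S_\epsilon}\mathbb Ew_0^2=F(\epsilon_0),\qquad F(d)=\big(\sqrt{\sigma^2-d}+\sqrt{2\sigma^2-d}\big)^2.$$
Equality is attained by a multiple of the optimal $\eta$, or by a constant if that $\eta$ vanishes.

The policy $u=0$ has cost $\mathbb Ew_0^2$. Every policy satisfies $w_t^2=(x_{t+1}-u_t)^2\le(1+\delta)(x_{t+1}^2+u_t^2/\delta)$. Hence
$$F(\epsilon_0)/(1+\delta)\le MV_T\le F(\epsilon_0).$$
Since $F\le6\sigma^2$ and $F'\le-4$, a $(1+\delta)$-approximation of $V_T$ determines $\epsilon_0$ up to $O(\delta\sigma^2)$. It decides the instance for some $1/\delta=O(\sigma^2M^2\Lambda)$. As $\sigma^2$ is polynomial in $M$, this proves (ii). ∎

### B. Proof of Theorem 3

For a sequence $a$, write $a^{(b)}=(a_{bH},\dots,a_{bH+H-1})$ for its $b$th block. Suppose that the joint law of square-integrable sequences $a,c$ and labels $I$ is invariant under the shift by $H$. Grouping terms by the time to which they refer gives
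$$\frac1H\sum_{t=0}^{H-1}\mathbb E\langle a_{[t]},c_{[t]}-\zeta^{I_t}\rangle=\omega\,\mathbb E\langle a^{(0)},c^{(0)}-\eta^{(0)}\rangle,\qquad\frac1H\sum_{t=0}^{H-1}\mathbb E\|a_{[t]}\|^2=\omega\,\mathbb E\|a^{(0)}\|^2.\tag{6}$$

*Step 1: every feasible point bounds the risk.* Take $\xi\in\mathcal S_\epsilon$ with labels as in Lemma 1. Put $d_1=M\mathbb E\|\xi_0-\eta_0\|^2$ and $d_2=M\mathbb E\nu_0$, so that $d_1+d_2\le\epsilon$.

Draw $k^2$ independent uniform phases $o_l\in\{0,\dots,T\}$, independently of $(\xi,I)$. Define
$$j_l(t)=(t+o_l)\bmod M,\qquad c_t=\frac1{k^2}\sum_{l=1}^{k^2}\zeta^{I_{t-j_l(t)}}_{j_l(t)}.$$
As a function of $t$, each summand is a concatenation of samples. Every block $c^{(b)}$ therefore lies in $\mathcal C$.

The triple $(\xi,I,c)$ is stationary. Given $(\xi,I)$, the vector $c_t$ has mean $\eta_t$ and total variance $\nu_t/k^2$. Using (2) for the last identity, we get
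$$\omega\mathbb E\|c^{(0)}-\eta^{(0)}\|^2=\frac{d_2}{k^2},\quad\ \omega\mathbb E\|\xi^{(0)}-c^{(0)}\|^2=d_1+\frac{d_2}{k^2},\quad\ \mathbb E\|c_{[t]}-\zeta^{I_t}\|^2=d_2+\frac{d_2}{k^2}.\tag{7}$$

Evaluate (4c) at $(c^{(0)},c^{(1)})$, bound the $t$th minimum by its value at $I_t$, and take expectations. The storage terms cancel. Apply (6) to the sequence with blocks $\psi_{c^{(b)}}$, and use $2\langle\psi,x\rangle-\frac\theta\lambda\|\psi\|^2\le\frac\lambda\theta\|x\|^2$. This gives
$$\mathbb E\beta_{c^{(0)}}\le\bar s+\lambda d_2\Big(1+\frac1{k^2}+\frac1{\theta k^2}\Big)=\bar s+\lambda d_2\Big(1+\frac1k\Big).\tag{8}$$
Stationarity gives $\mathbb E\ell=\mathbb E\bar\ell(\xi^{(0)})$. By (4b), (7), (8) and the identity $1+1/k+\kappa/k^2=\kappa$,
$$\mathbb E\ell\le\bar s+\kappa\lambda(d_1+d_2)\le\bar s+\kappa\lambda\epsilon.$$
Hence $\mathcal R_\epsilon(\ell)\le\mathcal U_k(\ell)$.

*Step 2: stationary processes built from the dictionary.* We may assume that $\mathcal R_{\kappa\epsilon}(\ell)$ is finite. Fix $\iota>0$. Since $\kappa\epsilon>\epsilon_0$, Lemma 1(b) provides a supporting line at $\kappa\epsilon$ with nonnegative slope. Increasing its slope slightly, we obtain $\lambda>0$ and $\Gamma\in\mathbb R$ with
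$$\kappa\mathcal R_{\epsilon'}(\ell)\le\Gamma+\lambda\epsilon'\ \ \text{for all }\epsilon'\ge\epsilon_0,\qquad\Gamma+\kappa\lambda\epsilon\le\kappa\mathcal R_{\kappa\epsilon}(\ell)+\iota.\tag{9}$$
Define $\beta_c=\sup_{\xi\in\Xi^H}\{\bar\ell(\xi)-\kappa\omega\lambda\|\xi-c\|^2\}$.

Let $\mu$ be a distribution of $(c,c',i_0,\dots,i_{H-1})$ on the finite set $\mathcal C^2\times[N]^H$. Call it *balanced* if $c$ and $c'$ have the same law and the average of the laws of the $i_t$ is uniform.

For balanced $\mu$, let $(c^{(b)})_{b\in\mathbb Z}$ be a stationary Markov chain whose consecutive pairs are distributed as $(c,c')$. Given the chain, draw the label blocks $I^{(b)}$ independently from $\mu(\cdot\mid c^{(b)},c^{(b+1)})$. Define $\eta$ from these labels as before, and put
$$h(c)=\mathbb E[c^{(0)}-\eta^{(0)}\mid c^{(0)}=c],\qquad\Delta(\mu)=\frac1H\sum_{t=0}^{H-1}\mathbb E_\mu\|e_{ti_t}\|^2+\frac\omega\theta\,\mathbb E_\mu\|h(c)\|^2.$$

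Choose any map $X:\mathcal C\to\Xi^H$ and set $\xi^{(b)}=X(c^{(b)})$. Shift $(\xi,I)$ by an independent uniform element of $\{0,\dots,H-1\}$. The shifted pair is stationary and has uniform labels.

Expand $\xi_{[t]}-\zeta^{I_t}=(\xi-c)_{[t]}+(c_{[t]}-\zeta^{I_t})$ and apply (6). The transport cost of the shifted pair is
$$\omega\mathbb E_\mu\|X(c)-c\|^2+2\omega\mathbb E_\mu\langle X(c)-c,h(c)\rangle+\frac1H\sum_t\mathbb E_\mu\|e_{ti_t}\|^2.$$
Only the conditional mean $h$ appears, because $\xi^{(0)}$ is a function of $c^{(0)}$. By Young's inequality, this cost is at most
$$\epsilon'=\kappa\omega\,\mathbb E_\mu\|X(c)-c\|^2+\Delta(\mu).$$

Since $\ell\ge0$ and $|\mathcal T|=H/\kappa$, the expected loss of the shifted process is at least $\mathbb E_\mu\bar\ell(X(c))/\kappa$. Thus (9) gives $\mathbb E_\mu\bar\ell(X(c))\le\Gamma+\lambda\epsilon'$. Taking the supremum over $X$ yields
$$\mathbb E_\mu\beta_c-\lambda\Delta(\mu)\le\Gamma\qquad\text{for every balanced }\mu.\tag{10}$$
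The uniform distribution is balanced, so every $\beta_c$ is finite. Constraint (4b) then holds by definition.

*Step 3: duality.* Let $F$ be the left side of (4c) minus its right side, with the $t$th minimum replaced by its value at $i_t$. Put
$$\mathcal L(\mu;s,\phi,\psi)=\bar s+\mathbb E_\mu F.$$
This function is linear in $\mu$, which ranges over a simplex, and convex in $(s,\phi,\psi)$.

If $\mu$ is not balanced, the infimum over $(s,\phi)$ is $-\infty$. If $\mu$ is balanced, the terms in $s$ and $\phi$ cancel, and (6) gives
$$\mathcal L=\mathbb E_\mu\beta_c-\frac\lambda H\sum_t\mathbb E_\mu\|e_{ti_t}\|^2+\omega\,\mathbb E_\mu\Big[\frac\theta\lambda\|\psi_c\|^2-2\langle\psi_c,h(c)\rangle\Big].$$
Its minimum over $\psi$ is the left side of (10).

By the minimax theorem, some $(s,\phi,\psi)$ satisfies $\mathcal L\le\Gamma+\iota$ for all $\mu$. Adding a common constant to the $s_i$ leaves $\mathcal L$ unchanged, so we may take $\bar s=\Gamma+\iota$. Point masses $\mu$ then give $F\le0$ everywhere, which is (4c).

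By (9), this feasible point has objective at most $\kappa\mathcal R_{\kappa\epsilon}(\ell)+2\iota$. Letting $\iota\to0$ proves the second inequality of the theorem. The third is Lemma 1(b). ∎

### C. Proof of Proposition 4

Given $\xi\in\mathcal S_\epsilon$, evaluate the constraints at $(i,j)=(I_0,I_M)$ and $l=I_t$. We have $\mathbb E\|(\xi_0,\dots,\xi_{2M-1})-\zeta^{ij}\|^2\le2\epsilon$. The last identity of (7), with one phase in place of $k^2$, gives
$$\frac1M\sum_{t=0}^T\mathbb E\|\zeta^{ij}_{[t]}-\zeta^{I_t}\|^2=2d_2\le2\epsilon.$$
Therefore $\mathbb E\ell\le\bar s+6\lambda\epsilon$.

Conversely, let $\mu$ be a balanced distribution of $(i,j,l_0,\dots,l_T)$. Build a stationary Markov chain $(i_b)$ and labels as in Step 2, with blocks of length $M$. Given $X:[N]^2\to\Xi^{2M}$, let $\xi$ equal $X(i_{2b},i_{2b+1})$ on blocks $2b$ and $2b+1$. Then shift uniformly over $2M$ times.

The expected loss is at least half the expectation of the left side of the first constraint at $X(i,j)$. By $\|a+b\|^2\le2\|a\|^2+2\|b\|^2$, the transport cost is at most
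$$\mathbb E_\mu\|X(i,j)-\zeta^{ij}\|^2+\Delta(\mu),\qquad\Delta(\mu)=\frac2M\sum_{t=0}^T\mathbb E_\mu\|\zeta^{ij}_{[t]}-\zeta^{l_t}\|^2.$$

In (9), use a supporting line of $\epsilon'\mapsto2\mathcal R_{\epsilon'}(\ell)$ at $6\epsilon$. The smallest admissible $\beta_{ij}$ then satisfy (10). Step 3, without $\psi$, gives $\mathcal U_1(\ell)\le2\mathcal R_{6\epsilon}(\ell)$. By Lemma 1(b), this is at most $22\,\mathcal R_\epsilon(\ell)$. ∎

### D. Proof of Theorem 5

The set $\Pi_L$ is affine by (1), and the other constraints are jointly convex. Part (i) follows from (1) and the first inequality of Theorem 3.

(ii) Let $S_{\gamma/\chi}(\pi)<0$. The second moment of $g(r_0)$ is bounded over $\mathcal S_\epsilon$. The quantiles that attain the infimum over $\tau$ therefore lie in one compact interval. By the minimax theorem, a single $\tau$ satisfies
$$\tau+\frac\chi\gamma\,\mathcal R_\epsilon\big((g(r_0)-\tau)_+\big)<0.$$
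Theorem 3 provides a feasible second copy with $\tau+U'/\gamma\le0$. It also provides feasible first copies whose objectives have infimum at most $\chi J_\epsilon(\pi)$. The claim without safety constraints needs only the first copy.

(iii) Stack the responses at the times in $\mathcal T$ as $\mathbf r(\xi)=\mathbf r(c)+\boldsymbol\Phi(\xi-c)$. Both $\mathbf r(c)$ and $\boldsymbol\Phi$ are linear in $\pi$. By homogenization and a Schur complement, (4b) for the cost is equivalent to
$$\begin{bmatrix}\beta_c&0&\mathbf r(c)^\top\\0&\kappa\omega\lambda I&\boldsymbol\Phi^\top\\\mathbf r(c)&\boldsymbol\Phi&|\mathcal T|\,I\otimes D^{-1}\end{bmatrix}\succeq0.\tag{11}$$

For the safety loss, the supremum over $\xi$ in (4b) separates over cells. On each cell, the contribution to $\bar\ell$ is a maximum of at most $(n_g+1)^{kL}$ functions $a^\top\xi+a_0$, with coefficients affine in $(\pi,\tau)$. For each of them,
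$$\sup_\xi\big\{a^\top\xi+a_0-\kappa\omega\lambda\|\xi-c\|^2\big\}=a^\top c+a_0+\frac{\|a\|^2}{4\kappa\omega\lambda},$$
which is second-order cone representable. Finally, each minimum in (4c) needs one auxiliary variable and $N$ linear inequalities.

(iv) Use the process $c$ of Step 1 in Appendix B, and let $t$ be independent and uniform on $\mathcal T$. Inequality (8) relies only on (4c). Together with (4b) at $\xi=c$, it gives $\mathbb E(g(r_t(c))-\tau)_+\le U'$.

Next, $g(r_t(\xi))\le g(r_t(c))+Z$, where $Z=\|G(r_t(\xi)-r_t(c))\|$. By (7),
$$\mathbb EZ^2\le\frac\kappa H\|G\Phi\|_{\mathcal H_\infty}^2\,\mathbb E\|\xi^{(0)}-c^{(0)}\|^2\le\frac{\kappa\epsilon}M\|G\Phi\|_{\mathcal H_\infty}^2.$$
CVaR is monotone and subadditive, and $\mathrm{CVaR}_\gamma(Z)\le\sqrt{\mathbb EZ^2/\gamma}$. Hence $S_\gamma(\pi)\le\tau+U'/\gamma+b(\Phi)\le0$.

The proof of (ii) applies with $0$ replaced by $-b(\Phi)$, since dropping constraints preserves feasibility. The bounded real lemma represents the $\mathcal H_\infty$ norm of an FIR filter by a matrix inequality of polynomial size. ∎

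### E. Proof of Theorem 6

Fix $\pi=(\Phi,\bar r)\in\Pi_\infty$ and write $J=J_\epsilon(\pi)$. Let $\widetilde\Phi$ be the Fejér truncation, with coefficients $f_j\Phi_j$ where $f_j=(1-j/L)_+$. Let $\|\cdot\|_1$ denote the sum of the operator norms of the coefficients of a filter.

*The truncation performs well.* Take $\xi\in\mathcal S_\epsilon$ with mean $\bar\xi$. The triangle inequality gives $M\mathbb E\|\xi_0\|^2\le\rho\epsilon$.

Form $\xi'$ by concatenating independent copies of $(\xi_0,\dots,\xi_{L-1})$ with a uniform random phase. A window crosses a junction with probability at most $T/L$. Conditionally on any such phase, its law is within distance $\sqrt{\rho\epsilon}+\sigma\le2\sqrt{\rho\epsilon}$ of $\widehat{\mathbb P}$. Thus $\xi'\in\mathcal S_{(1+4\rho T/L)\epsilon}$. By Lemma 1(b), the cost of $\pi$ under $\xi'$ is at most $(1+8\rho T/L)J$.

Couple the two processes so that they agree on the block containing time $0$, with the phase and the other blocks independent of $\xi$. Then $\mathbb E[\xi'_{-j}\mid\xi]=\bar\xi+f_j(\xi_{-j}-\bar\xi)$. Jensen's inequality gives
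$$\mathbb E\Big\|D^{1/2}\Big(\bar r+\Phi(1)\bar\xi+\sum_j\widetilde\Phi_j(\xi_{-j}-\bar\xi)\Big)\Big\|^2\le(1+8\rho T/L)J,\tag{12}$$
where $\Phi(1)=\sum_j\Phi_j$.

*Restoring achievability.* Define the residuals
$$E_1=\mathsf P\widetilde\Phi-\begin{bmatrix}I&0\end{bmatrix},\qquad E_2=\widetilde\Phi\mathsf Q-\begin{bmatrix}I\\0\end{bmatrix}.$$
They satisfy $E_1\mathsf Q=\mathsf PE_2$. By (1), both are proper. Their $j$th coefficients are $f_{j+1}-f_j$ times the first block row and the first block column of $\Phi_{j+1}$, respectively. Therefore $\|E_1\|_1$ and $\|E_2\|_1$ are at most $\|\Phi\|_2/\sqrt L$.

Let $X$ and $Y$ be the first block column and row of $\Phi^0$, so that $\mathsf PX=I$ and $Y\mathsf Q=I$. Put
$$\Psi=\widetilde\Phi-XE_1-(I-X\mathsf P)E_2Y.$$
Direct multiplication shows that $\Psi$ satisfies (1). It is proper because $X$ is strictly proper, and its length is at most $L+2L_0$. Moreover, $\|\Psi-\widetilde\Phi\|_1\le C'\|\Phi\|_2/\sqrt L$, where $C'$ depends only on the plant. Lemma 1(c) now yields
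$$\|D^{1/2}\|\,\|\Psi-\widetilde\Phi\|_1\sqrt{\rho\epsilon/M}\le C_0\sqrt{\rho J/L}.\tag{13}$$

*Choosing the offset.* The vector $\bar r'=\bar r+(\Phi(1)-\Psi(1))\bar\xi$ is an admissible offset, by (1) at $z=1$. By (12), (13) and Minkowski's inequality, the cost of $(\Psi,\bar r')$ under $\xi$ is at most
$$\Big(\sqrt{1+8\rho T/L}+C_0\sqrt{\rho/L}\Big)^2J.$$
The filter $\Psi$ does not depend on $\xi$, and $\bar r'$ lies in a fixed compact convex set of admissible offsets. The cost is convex in the offset and linear in the law of $\xi$. By the minimax theorem, one offset achieves this bound for all $\xi\in\mathcal S_\epsilon$. Taking the infimum over $\pi$ completes the proof. ∎

### F. Proof of Theorem 7

(i) Choose $k\ge2$ with $10/k\le\delta/2$. By (3) and Theorem 5, problem (5) is a rational SDP of polynomial size, with value at most $(1+\delta/2)V_L$. It remains to verify the conditions for the ellipsoid method [19].

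Eliminate the linear equations that define $\Pi_L$, and fix one $\phi_c$ to zero. To obtain a strictly feasible point of polynomial bit size, take a solution of those equations and set $\phi=0$ and $\psi=0$. Then choose $\lambda$, $\beta$, the auxiliary variables and $s$ successively large. Let $U_0$ be its objective.

We show that all variables are bounded on the feasible set with $U\le U_0+1$.

- Step 1 of Appendix B, applied to a process in $\mathcal S_{\epsilon/2}$, gives $\bar s+\kappa\lambda\epsilon/2\ge0$. Hence $\lambda\le2U/(\kappa\epsilon)$.
- Let $E$ bound all the norms $\|e_{ti}\|$. Constraint (4c) with $c'=c$ gives, for every $i$,
$$\beta_c+\frac{\theta\omega}\lambda\|\psi_c\|^2\le s_i+\lambda E^2+2E\|\psi_c\|.$$
Since $\beta_c\ge0$, this bounds every $s_i$ from below. The inequality $\bar s\le U$ then bounds them from above.
- The same inequality now bounds $\psi_c$ and $\beta_c$.
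- Constraint (4c) bounds $\phi$ and the auxiliary variables, and (11) bounds $\pi$.

All these bounds have polynomial bit size. So does the positive lower bound on $V_L$ in Lemma 1(c). The ellipsoid method therefore finds, in polynomial time, a feasible point within $\delta V_L/2$ of the optimum.

(ii) Under the stated assumptions, Theorem 6 gives $L=O(M)$ with $V_L\le\sqrt{1+\delta}\,V_\infty$. Apply (i) with approximation factor $\sqrt{1+\delta}$. ∎

### G. Proof of Theorem 8

Identify $\mathbb R^2$ with $\mathbb C$. For $\alpha\in[0,2\pi)$, consider the $P^2$ tones
$$f(t)=e^{\mathrm i(\Omega t+\varphi)},\qquad\Omega=\frac{\alpha+2\pi b}P,\quad\varphi=\frac{2\pi b'}P,\quad b,b'\in\{0,\dots,P-1\}.$$
Each satisfies $f(t+P)=e^{\mathrm i\alpha}f(t)$. Pool $\alpha$ consists of the samples with $w=(f(0),\dots,f(P-1),0,0)$ and $v=0$.

(i) Averaging over $b'$ annihilates $f(t)$ and $f(t)f(t')$. For $0\le t,t'<P$, the average of $f(t)\overline{f(t')}$ over $b$ is $1$ if $t=t'$ and $0$ otherwise. The first two moments are thus independent of $\alpha$.

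Let $\xi^\alpha$ be the stationary process with $v=0$ and $w_t=e^{\mathrm i(\Omega t+\varphi)}$, where $b$ is uniform and $\varphi$ is independent and uniform on the circle. Rounding $\varphi$ couples its window to the pool at a cost of at most $2+\pi^2/P\le3$. Hence $\epsilon_0\le3$.

(ii) Take any $\xi\in\mathcal S_6$, with labels as in Lemma 1. Let $f_1$ be the tone of label $I_0$. Let $f_2$ be the tone of label $I_{P/2}$, delayed by $P/2$. Writing $\|a\|_S^2=\mathbb E\sum_{t\in S}|a(t)|^2$, we have
$$\|w-f_1\|_{[0,P)}\le\sqrt6,\qquad\|w-f_2\|_{[P/2,3P/2)}\le\sqrt6.$$
So $d=f_1-f_2$ satisfies $\|d\|_{[P/2,P)}\le2\sqrt6$.

As a difference of two tones, $d$ obeys
$$d(t+P/2)=(z_1+z_2)\,d(t+P/4)-z_1z_2\,d(t)$$
for some $z_1,z_2$ of modulus one. Hence $\|d\|_{[P,5P/4)}\le6\sqrt6$.

Now use the identity
$$w_{t+P}-e^{\mathrm i\alpha}w_t=(w-f_2)(t+P)-d(t+P)-e^{\mathrm i\alpha}(w-f_1)(t).$$
Its right side has norm at most $8\sqrt6$ on $[0,P/4)$. By stationarity, $\mathbb E|w_P-e^{\mathrm i\alpha}w_0|^2\le1536/P$. We also have $\mathbb E|v_0|^2\le6/M$ and $\mathbb E|w_0|^2\le(\sqrt P+\sqrt6)^2/M=O(1)$.

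The controller $u_t=-e^{\mathrm i\alpha}(y_{t-P+1}-u_{t-P})$ produces
$$u_t=-e^{\mathrm i\alpha}(w_{t-P}+v_{t-P+1}),\qquad x_{t+1}=w_t-e^{\mathrm i\alpha}w_{t-P}-e^{\mathrm i\alpha}v_{t-P+1}.$$
It belongs to $\Pi_T$. Its cost $\mathbb E|x_0|^2+\mathbb E|u_0|^2/T$ is $O(1/T)$, uniformly in $\alpha$ and $\xi$.

(iii) If $\alpha$ is uniform on $[0,2\pi)$, then so is $\Omega$. The corresponding mixture of the processes $\xi^\alpha$ has $w$ centered and white, with covariance $I/2$. The upper left block of $\Phi_1$ is $I$, so every $\pi\in\Pi_\infty$ has $\mathbb E\|x_0\|^2\ge1$ under this mixture. The same bound must then hold under some $\xi^\alpha$, and that process lies in the ambiguity set of pool $\alpha$. ∎
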